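# Order Picking with Dynamic Arrivals: Why Is Reoptimization Asymptotically Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A warehouse that serves online customers has to plan its picking tours before all orders are known. The reoptimization policy (*Reopt*) responds by following a fastest plan for the orders received so far. Lorenz, Otto, and Gendreau proved that *Reopt* is almost surely asymptotically optimal in the *Online Order Batching, Sequencing, and Routing Problem (OOBSRP)* when the arrival times are the order statistics of an i.i.d. sample with finite mean. We give a simpler proof, based on the observation that each late order delays the picker by at most one walk through the warehouse. One application of Markov's inequality then replaces both limit theorems used in the original argument. The proof covers pushcarts, with or without intervention, and robotic carts. It needs no moment assumption and gives an exponential tail bound. The known results for Poisson arrivals follow in a few lines, as does the conjectured optimality of *Reopt* at small arrival rates.

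## 1 Introduction

In an e-commerce warehouse, new orders come in while the picker is already walking the aisles. Her cart holds several orders, so the planner has to decide which orders travel together, in what sequence, and along which route. A natural policy is to solve this problem exactly for the known orders and to solve it again whenever the information changes. This policy ignores the future, yet Lorenz et al. (2024) showed that its relative loss vanishes on large random instances.

This paper gives an elementary explanation of that result. Section 1.1 describes the existing proof and the origins of our tools, and Section 1.2 specifies what is simplified.

### 1.1 Literature review

Worst-case guarantees for replanning in online routing were given by Ausiello et al. (2001) and Ascheuer et al. (2000), and for order batching by Henn (2012). A recurring device in online routing is to compare the new plan with one that returns to the origin and replays an offline optimum. On the probabilistic side, Jaillet and Wagner (2008) analyzed capacitated online routing with arrival times given by order statistics.

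The closest work is Lorenz et al. (2024), whose model and theorems we take over. All comparisons and statement numbers refer to their arXiv text; we have not examined the proofs in the journal version of 2025. Their Theorem 1 is proved by bounding the loss of *Reopt* by the *last* arrival time plus a constant. Two limit theorems then finish the argument. Lemma 6 of Jaillet and Wagner (2008) shows that the last of $n$ arrivals occurs at time $o(n)$, which requires a finite mean. The Strong Law of Large Numbers shows that the optimum grows at least linearly. For Poisson arrivals, they prove optimality if the queue grows sublinearly (their Theorem 2) and conjecture that this holds at small rates (their Conjecture 1). They treat increasing rates (their Theorem 3) by a transfer from the order statistics model.

We reuse, and prove again, two of their estimates: the replay bound of their Lemma 2 and a variant of the lower bound in their Lemma 3. The latter resembles the radial bound of Haimovich and Rinnooy Kan (1985). Tracking unfinished work over a busy period is classical in queueing theory (Lindley, 1952), and applying Markov's inequality to an exponential is the method of Chernoff (1952).

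### 1.2 Contribution

Our proof does not estimate the last arrival time. We apply the replay bound at a *fixed* time $T$ and charge a constant to every order that arrives afterward. This has three consequences.

- **The main theorem needs no limit theorem.** The arrivals enter only through a binomial count. Markov's inequality and the first Borel–Cantelli lemma suffice, and no result on routing or on sample maxima is imported.
- **The statement becomes stronger.** The arrival distribution is arbitrary, and the probability of any fixed relative loss is exponentially small in $n$.
- **The Poisson case needs no transfer between models.** The same inequality handles increasing rates directly. The constant charge per order also proves Conjecture 1 of Lorenz et al. (2024), with an explicit threshold.

Section 2 fixes the model. Sections 3.1 and 3.2.1 contain the entire proof of the main theorem, Section 3.2.2 treats Poisson arrivals, and Section 4 concludes.

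## 2 Problem description

The aisles and cross-aisles form a connected network of finitely many segments, with a depot $l_d$ and the shortest-path metric. A single picker starts at $l_d$ at time 0, moves at unit speed, and needs no time to retrieve an item. An *order* is a finite nonempty set of picking locations; items with a common access point count as one location. Orders are collected in consecutive *batches* of at most $c$ orders, and no order may be split between batches. With a *pushcart*, each batch starts and ends at the depot. With a *robot*, a batch ends at its last pick and an empty cart is available on the spot.

A *sweep* is a walk that passes all picking locations and ends at the depot. We fix any constant $u>0$ such that a sweep of length at most $u$ exists from every point. Three times the total length of the network will do: walk to the depot, then traverse every segment once in each direction.

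### 2.1 Offline problem with complete information

An instance $I$ consists of orders $o_1,\dots,o_n$ with arrival times $0\le r_1\le\dots\le r_n$. No item may be picked before its order arrives. We write $CIOPT(I)$ for the earliest time at which all batches can be completed if $I$ is known from the start. In particular, $CIOPT(I)\ge r_n$.

### 2.2 Online problem and the reoptimization policy

Online, order $o_j$ becomes known at time $r_j$. *Reopt* follows a fastest plan for completing the known orders from the current state, and waits when nothing is left to do. Ties between plans may be broken arbitrarily. There are three systems.

- In *Pcart* (pushcart) and *Robot* (robot), the plan is recomputed at each arrival. Orders with an item already in the cart must remain in the current batch.
- In *Pcart-N* (pushcart, no intervention), a tour that has begun must be finished unchanged. New orders enter the plan when the picker is at the depot.

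Let $Reopt(I)$ be the resulting completion time, and let

$$\rho(I)=\frac{Reopt(I)}{CIOPT(I)}\ \ge 1 .$$

If $CIOPT(I)=0$, all orders are known at time 0 and $Reopt(I)=0$. We set $\rho(I)=1$ in this case and for the empty instance.

## 3 Competitive analysis for *Reopt* in OOBSRP

Section 3.1 proves two deterministic bounds, and Section 3.2 applies them to random instances. Every statement holds in each of *Pcart-N*, *Pcart*, and *Robot*.

### 3.1 Properties of OOBSRP

Let $m(T)$ denote the number of orders that arrive strictly after time $T$.

**Lemma 1 (Upper bound for $Reopt(I)$).** *For every instance $I$ and every $T\ge0$,*

$$Reopt(I)\le CIOPT(I)+T+u+u\,m(T).$$

*Proof.* Define the *backlog* $V(t)$ as the least time in which the picker, from her state under *Reopt* at time $t$, can complete all orders with $r_j\le t$. In *Pcart-N*, this includes finishing the current tour unchanged. The backlog has three properties.

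**(a)** *Between arrivals, $V$ falls at unit rate until it reaches 0.* Indeed, *Reopt* follows a fastest plan, and what remains of a fastest plan is again fastest.

**(b)** *Each arriving order raises $V$ by at most $u$.* It can be collected by one sweep appended to the previous plan.

**(c)** *At all times, $V\le u+CIOPT(I)$.* One sweep completes the open batch and brings the picker to the depot. In *Pcart-N*, the current tour does this within time $u$, since it is a shortest tour for its batch. She can then replay an optimal offline solution, omitting orders that are completed or have not arrived.

Call the picker *idle* when $V=0$. If she is never idle between $T$ and her finish, then (a)–(c) give

$$Reopt(I)\le T+V(T)+u\,m(T)\le T+u+CIOPT(I)+u\,m(T).$$

Otherwise, her last idle period before the finish ends at an arrival time $r_k>T$. Then (a) and (b) give $Reopt(I)\le r_k+u\,m(T)$, and $r_k\le CIOPT(I)$. ∎

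Let $D(o)$ be the diameter of the set $o$ in *Robot*, and the diameter of $o\cup\{l_d\}$ in the two pushcart systems.

**Lemma 2 (Lower bound for $CIOPT(I)$).** *For every instance $I$,*

$$CIOPT(I)\ge\frac1c\sum_{j=1}^n D(o_j).$$

*Proof.* The batch containing $o_j$ lasts at least $D(o_j)$. Summing over $j$ counts each batch at most $c$ times, and batches do not overlap in time. ∎

### 3.2 Asymptotic optimality of *Reopt*

We use the stochastic assumptions of Lorenz et al. (2024). The orders $O_1,O_2,\dots$ are i.i.d. and independent of the arrival times $R_1,R_2,\dots$. Locations within an order may be dependent. In *Robot*, the expected number of locations in an order exceeds one. The random instance with $n$ orders is denoted by $I_n$.

We may assume that

$$\mathbb P\big(D(O_1)>0\big)>0. \tag{1}$$

In *Robot*, this is the assumption just stated. With a pushcart, (1) fails only if almost surely all items lie at the depot. In that case both objective values equal the last arrival time, so $\rho=1$.

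#### 3.2.1 Case of arrival times given by order statistics

Here $R_1\le\dots\le R_n$ are obtained by sorting $n$ independent copies of a random variable $Y$ with values in $[0,\infty)$. Theorem 1 of Lorenz et al. (2024) is the almost sure limit below, under the additional hypothesis $\mathbb E[Y]<\infty$.

**Theorem 1.** *For every $\epsilon>0$ there are constants $A<\infty$ and $\theta<1$ such that $\mathbb P(\rho(I_n)\ge1+\epsilon)\le A\theta^n$ for all $n$. Consequently,*

$$\lim_{n\to\infty}\frac{Reopt(I_n)}{CIOPT(I_n)}=1\qquad\text{a.s.}$$

*Proof.* By (1), $\beta:=\mathbb E\big[e^{-\epsilon D(O_1)/c}\big]<1$. Since $\mathbb P(Y>T)\to0$ as $T\to\infty$, we can fix $T\ge 0$ with

$$\theta:=\beta\,\big(1+(e^u-1)\,\mathbb P(Y>T)\big)<1 .$$

Lemmas 1 and 2 give

$$Z:=Reopt(I_n)-(1+\epsilon)\,CIOPT(I_n)\ \le\ T+u+u\,m(T)-\frac{\epsilon}{c}\sum_{j=1}^nD(O_j). \tag{2}$$

The count $m(T)$ is binomial with parameters $n$ and $\mathbb P(Y>T)$, and it is independent of the i.i.d. orders. By Markov's inequality,

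$$\mathbb P\big(\rho(I_n)\ge1+\epsilon\big)\le\mathbb P(Z\ge0)\le\mathbb E\big[e^{Z}\big]\le e^{T+u}\,\theta^n .$$

These probabilities are summable. By the Borel–Cantelli lemma, almost surely $1\le\rho(I_n)<1+\epsilon$ for all large $n$. Taking $\epsilon=1,\frac12,\frac13,\dots$ gives the limit. ∎

The argument uses only the distribution of each $I_n$. It therefore applies whether the instances extend one growing sample or are drawn afresh for each $n$.

The assumption on *Robot* cannot be dropped. If every order is the same single location at distance 1 from the depot and $Y\equiv1$, then $\rho(I_n)=2$ for all $n$.

#### 3.2.2 Case of Poisson arrivals

Now let the orders arrive according to a homogeneous Poisson process with rate $\lambda>0$. Let $Q_n$ be the number of orders pending under *Reopt* at time $R_n$. Part (i) of the next theorem is Theorem 2 of Lorenz et al. (2024), and we include their short argument for completeness. Part (ii) proves their Conjecture 1 with threshold $1/u$.

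**Theorem 2.**

*(i) If $Q_n/n\to0$ a.s., then $\rho(I_n)\to1$ a.s.*

*(ii) If $\lambda<1/u$, then $Q_n/n\to0$ a.s.*

*Proof.* (i) The open batch and each further pending order need time at most $u$ apiece, so $V(R_n)\le u(Q_n+1)$. Since $Reopt(I_n)=R_n+V(R_n)$ and $CIOPT(I_n)\ge R_n$,

$$1\le\rho(I_n)\le1+\frac{u(Q_n+1)}{R_n}.$$

The claim follows because $R_n/n\to1/\lambda$ a.s. by the Strong Law of Large Numbers.

(ii) Let $k\le n$ be the largest index such that $O_1,\dots,O_{k-1}$ are all completed before time $R_k$; the index 1 always qualifies. Then $Q_n\le n-k+1$. The picker is never idle on $[R_k,R_n)$, so (a) and (b) give $R_n-R_k\le u(n-k)$. Hence, for an integer $h\ge1$, the event $Q_n>h$ implies that $R_n-R_{n-i}\le ui$ for some $i$ with $h\le i<n$.

The difference $R_n-R_{n-i}$ is a sum of $i$ independent exponential variables with rate $\lambda$. With $s=1/u-\lambda>0$, Markov's inequality gives

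$$\mathbb P(R_n-R_{n-i}\le ui)\le\Big(e^{su}\frac{\lambda}{\lambda+s}\Big)^{i}=\gamma^i,\qquad\gamma:=\lambda u\,e^{1-\lambda u}<1 .$$

Thus $\mathbb P(Q_n>h)\le\gamma^h/(1-\gamma)$. For $h=\lceil\sqrt n\,\rceil$ this is summable in $n$, so almost surely $Q_n\le\lceil\sqrt n\,\rceil$ for all large $n$. ∎

Finally, fix $t>0$ and let $J_\lambda$ be the instance formed by the orders that arrive in $[0,t]$. The following statement contains Theorem 3 of Lorenz et al. (2024).

**Theorem 3.** *For every $\epsilon>0$, with $\beta=\mathbb E[e^{-\epsilon D(O_1)/c}]<1$,*

$$\mathbb P\big(\rho(J_\lambda)\ge1+\epsilon\big)\le e^{\,t+u-\lambda t(1-\beta)} .$$

*Moreover, $\mathbb E[\rho(J_\lambda)]\to1$ as $\lambda\to\infty$.*

*Proof.* Inequality (2) holds for every instance. Apply it to $J_\lambda$ with $T=t$, so that $m(T)=0$. The number $N$ of orders is Poisson with mean $\lambda t$ and independent of their contents. Markov's inequality therefore bounds the probability by

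$$e^{t+u}\,\mathbb E[\beta^N]=e^{\,t+u-\lambda t(1-\beta)} .$$

For the mean, we check that $\rho(I)\le5$ for every instance, by a cruder form of the argument for Proposition 4 of Lorenz et al. (2024). Write $C=CIOPT(I)$. At time $r_n\le C$, the picker is within distance $C$ of the depot. In *Pcart* and *Robot*, she can complete the open batch and reach the depot within time $3C$: she walks to the depot, along the optimal offline route, and back. In *Pcart-N*, her current tour is a shortest tour through some of the locations of $I$, so it takes at most $C$. Replaying the offline solution as in (c) gives $V(r_n)\le4C$, and so $Reopt(I)=r_n+V(r_n)\le5C$.

It follows that

$$1\le\mathbb E[\rho(J_\lambda)]\le1+\epsilon+4\,\mathbb P\big(\rho(J_\lambda)\ge1+\epsilon\big).$$

Let $\lambda\to\infty$ and then $\epsilon\to0$. ∎

## 4 Conclusion

The asymptotic optimality of *Reopt* under order statistics comes down to a count. All orders that arrive by a fixed time cause a bounded loss in total, and each later order adds at most one sweep. A large enough cutoff makes the later orders an arbitrarily small share of the instance, while the limited cart capacity forces the optimum to grow at least in proportion to the number of orders. How late the last order arrives plays no role, which is why no moment assumption is needed.

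For Poisson arrivals, we do not claim that the threshold $1/u$ is sharp. The results above do not decide almost sure optimality at a fixed rate $\lambda\ge1/u$, where the choice among equally fast plans may matter.

## References

Ascheuer, N., Krumke, S. O., and Rambau, J. (2000). Online dial-a-ride problems: Minimizing the completion time. In *STACS 2000*, 639–650. Springer.

Ausiello, G., Feuerstein, E., Leonardi, S., Stougie, L., and Talamo, M. (2001). Algorithms for the on-line travelling salesman. *Algorithmica*, 29:560–581.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507.

Haimovich, M., and Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542.

Henn, S. (2012). Algorithms for on-line order batching in an order picking warehouse. *Computers & Operations Research*, 39(11):2549–2563.

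Jaillet, P., and Wagner, M. R. (2008). Generalized online routing: New competitive ratios, resource augmentation, and asymptotic analyses. *Operations Research*, 56(3):745–757.

Lindley, D. V. (1952). The theory of queues with a single server. *Mathematical Proceedings of the Cambridge Philosophical Society*, 48(2):277–289.

Lorenz, C., Otto, A., and Gendreau, M. (2024). Picking operations in warehouses with dynamically arriving orders: How good is reoptimization? arXiv:2409.12619. Journal version (2025): https://publications.polymtl.ca/64957/.
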